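# Logarithmic penalties can overestimate the number of states in Gaussian linear AR(p) with Markov regime, p ≥ 2

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how small the penalty can be when the number of states of a linear Gaussian autoregression with Markov regime is estimated by penalized maximum likelihood. The coefficients lie in a fixed box that allows explosive regimes, the variances are bounded away from zero, and the fitted transition matrix is unrestricted. With two or more lags, we construct stable two-state processes on which a fixed number of surplus states raises the log-likelihood by an arbitrarily large multiple of $\log n$. Hence no penalty of order $\log n$, BIC included, is consistent for all stable processes. With two or more lags, the penalty term $m(m+1)\phi(n)\log n$ of Ríos and Rodríguez gives strong consistency for all stable processes with distinct regimes and positive transition probabilities exactly when $\phi(n)\to\infty$ and $\phi(n)\log n=o(n)$. With one lag, the penalty $4m^3\log n$ is strongly consistent on this class.

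## 1. Introduction

The purpose of this article is to find how far the penalty can be lowered in estimating the number of states of an autoregression with Markov regime (AR-MR). We show that in the linear Gaussian model with at least two lags, a penalty that is consistent for every stable process must grow strictly faster than $\log n$.

These processes, usually with several lags, have been a standard tool since Hamilton [9]. Ríos and Rodríguez [13] consider the model with one lag. They assume stability only on average, so individual regimes may be explosive, and they put no lower bound on the transition probabilities. They state a strong consistency theorem for a penalty that is a sum of two parts. The first has order $m^3\log n$. The second is $m(m+1)\phi(n)\log n$, and they require only that $\phi(n)=o(n)$. They also point out that smaller penalties depend on the unknown rate of divergence of the likelihood ratio.

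Results for related models suggest that the second part is superfluous and that even the first is too large. For hidden Markov models the likelihood ratio diverges (Gassiat and Keribin [7]), but logarithmic penalties are consistent for finite alphabets (Gassiat and Boucheron [6]) and for Gaussian and Poisson emissions (Chambaz, Garivier and Gassiat [2]). The minimal penalty has order $\log\log n$ for the order of a Markov chain (van Handel [15]) and for location mixtures with compact parameter set (Gassiat and van Handel [8]).

For AR-MR, Kasahara and Shimotsu [10] study the likelihood ratio test for the number of regimes. Recently Fuh and Pang [4], extending Yonekura, Beskos and Singh [16], obtained an $O(\log\log n)$ bound and the strong consistency of BIC for nested families that include Markov-switching autoregressions. Their conditions include identifiability and a nonsingular information matrix, which fail when there are surplus states. We know of no earlier lower bound of order $\log n$ for a Gaussian AR-MR with a fixed number of states and a fixed compact parameter set.

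We prove such a bound in Section 3. With two lags, for every $K$ there is a stable two-state process on which the best four-state fit eventually exceeds the best two-state fit by more than $K\log n$, almost surely. In Section 4 we deduce that, for two or more lags, the factor $\phi(n)$ must tend to infinity and may do so arbitrarily slowly. We also show that penalties $o(\log n)$ fail on a residual subset of an open set of parameters. With one lag, a logarithmic penalty is enough.

The construction starts from a phenomenon studied by Nielsen [11] and by Phillips and Magdalinos [12]. In a vector autoregression whose explosive root has geometric multiplicity above one, some combination of the regressors is correlated with future innovations, and least squares is inconsistent. A single scalar autoregression has no such root. However, if the ratio of two explosive roots is a root of unity, a power of the companion matrix has one, and a cycle of surplus states can exploit it. A stable AR-MR stays in an explosive regime for stretches of length proportional to $\log n$, by the law of long runs [3]. On such a stretch the cycle gains a fixed amount per observation. The cost $\log n$ of entering the cycle is cancelled by the cost that the true model pays for so long a stay.

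The lower bounds have three restrictions. They concern $p\ge2$ lags. They use fitted transition probabilities as small as $1/n$. Finally, the parameters for which we prove them form a Lebesgue null set, which includes the seasonal models of Example 3.1. We do not determine the minimal penalty for one lag, or for Lebesgue almost every parameter. None of our proofs relies on the results of [13].

## 2. Definitions and preliminary comments

Fix $p\ge1$ and write $\xi_k=(Y_k,\dots,Y_{k-p+1})^T$. The model is

$$Y_k=b_{X_k}+\alpha_{X_k}^T\xi_{k-1}+\sigma_{X_k}e_k,\qquad k\ge1.\tag{2.1}$$

Here $\xi_0$ is fixed and the $e_k$ are i.i.d. $\mathcal N(0,1)$. The Markov chain $\{X_k\}$ on $\{1,\dots,m\}$ is independent of $\{e_k\}$, has transition matrix $A=[a_{ij}]$, and starts with $X_1$ uniform.

Fix $B>1$ and $0<c<d$. The parameter space $\Psi_m$ consists of all stochastic matrices $A$ together with $m$ regimes satisfying

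$$\alpha_i\in[-B,B]^p,\qquad b_i\in[-B,B],\qquad\sigma_i^2\in[c,d].\tag{2.2}$$

Let $f_i(k)$ be the $\mathcal N(b_i+\alpha_i^T\xi_{k-1},\sigma_i^2)$ density evaluated at $Y_k$. The likelihood is

$$L_n(\psi)=\sum_{x_1^n}\frac1m\prod_{k=2}^na_{x_{k-1}x_k}\prod_{k=1}^nf_{x_k}(k).$$

We call each summand the *weight* of the path $x_1^n$.

Let $M_i$ be the companion matrix of $\alpha_i$, and let $\Pi_l=M_{X_l}\cdots M_{X_1}$. For an irreducible chain, $l^{-1}\log\|\Pi_l\|$ converges a.s. to a constant $\gamma\in[-\infty,\infty)$, and $\gamma=\inf_l l^{-1}\mathbb E\log\|\Pi_l\|$ under the stationary law [5]. The true parameter $\psi_0\in\Psi_{m_0}$ is called *admissible* if:

**S1** $a_*:=\min_{i,j}a_{ij}>0$.

**S2** The triples $(\alpha_i,b_i,\sigma_i^2)$ are distinct.

**S3** $\gamma<0$ (stability).

For $p=1$, **S3** reads $\sum_i\lambda_i\log|\alpha_i|<0$, with $\lambda$ the invariant law of the chain. This is the stability condition of [13].

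Notations

- $\Lambda_n(m)=\log\sup_{\psi\in\Psi_m}L_n(\psi)-\log L_n(\psi_0)$. In particular $\Lambda_n(m_0)\ge0$.
- $\kappa=\sup\{\delta\ge0:\sup_k\mathbb E|Y_k|^\delta<\infty\}$ is the moment index, with $1/\infty=0$.
- $\Phi_i(x)=1-\sum_{l=1}^p\alpha_{i,l}x^l$. The *roots* of regime $i$ are the $z\ne0$ with $\Phi_i(1/z)=0$.
- The *residual* of regime $i$ at time $k$ is $Y_k-b_i-\alpha_i^T\xi_{k-1}$.
- $C$ denotes constants that may depend on $\psi_0$ and on other fixed quantities, but not on $n$.

**Lemma 2.1.** *If $\psi_0$ is admissible, then $\kappa>0$, and the following hold almost surely.*

1. *For each $\varepsilon>0$ and all large $n$,*
$$\max_{k\le n}|\xi_k|\le n^{1/\kappa+\varepsilon},\qquad\max_{k\le n}|e_k|\le\log n,\qquad\log L_n(\psi_0)\ge-Cn.$$
2. *The sequence $\{\xi_k\}$ visits each open ball of $\mathbb R^p$ with positive lower frequency.*

## 3. Growth of the likelihood ratio

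We begin with an upper bound. Put $\chi_1=0$, and $\chi_p=p$ for $p\ge2$.

**Theorem 3.1.** *Let $\psi_0$ be admissible. Almost surely, for all large $n$ and simultaneously for all $m\ge1$,*

$$\Lambda_n(m)\le\Big(2m^2+(2p+7)m+\frac{\chi_p\,m}{\kappa}\Big)\log n.$$

The main results of this section show that for $p\ge2$ neither the order $\log n$ nor the dependence on $1/\kappa$ can be removed. We use the following resonance condition.

**H1** Regime 1 has two distinct roots $z,z'$, either complex conjugate or real and opposite, with $|z|=|z'|=\rho>1$ and $z^q=z'^q$ for some integer $q\ge2$. No other regime has the root $z$.

Under **H1** and **S3** we have $m_0\ge2$, and so $0<a_{11}<1$. Factor $\Phi_1=QS$, where $Q(x)=(1-zx)(1-z'x)$ and $S(x)=\sum_{l=0}^{p-2}s_lx^l$ are real polynomials. Put

$$W_k=\frac1{\sigma_1}\Big(\sum_{l=0}^{p-2}s_lY_{k-l}-\frac{b_1}{Q(1)}\Big),\qquad\eta_k=(W_k,W_{k-1})^T.$$

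Then $\eta_k$ is a fixed affine function of $\xi_k$. Whenever $X_k=1$,

$$\eta_k=N\eta_{k-1}+e_kv,\qquad N=\begin{pmatrix}z+z'&-zz'\\1&0\end{pmatrix},\qquad v=\binom10.\tag{3.1}$$

The matrix $N$ has the distinct eigenvalues $z,z'$, so $N^q=\pm\rho^q\,\mathbb I$. Define

$$\nu=N^{-1}v,\qquad\Gamma=\sum_{i\ge1}(N^{-i}v)(N^{-i}v)^T.$$

The matrix $\Gamma$ is positive definite, because $v$ and $Nv$ are linearly independent. For $w\in\mathbb R^2\setminus\{0\}$, put

$$\beta(w)=\frac{w^T\nu}{w^T\Gamma w}\,w,\qquad R(w)=\frac{(w^T\nu)^2}{w^T\Gamma w}.$$

Both are continuous and depend only on the line through $w$. Since $\Gamma=\nu\nu^T+N^{-1}\Gamma N^{-T}$,

$$1-R(w)=\frac{(N^{-T}w)^T\,\Gamma\,(N^{-T}w)}{w^T\Gamma w}>0.\tag{3.2}$$

For $0<t\le1$, let $\theta(w,t)$ be the regime whose conditional mean and variance are

$$b_1+\alpha_1^T\xi_{k-1}-t\sigma_1\beta(w)^T\eta_{k-1}\qquad\text{and}\qquad\sigma_1^2\big(1-(2t-t^2)R(w)\big).$$

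This is again a linear regime with $p$ lags. We need these regimes to belong to the parameter space.

**H2** For some $t\in(0,1]$, all the regimes $\theta(w,t)$, $w\ne0$, satisfy (2.2).

Condition **H2** holds for small $t$ if regime 1 is interior to (2.2). It holds with $t=1$ if $B$ is large enough and $c$ is small enough. Set

$$g=\log\rho\quad\text{if }t=1,\qquad g=\frac{t(1-\rho^{-2q})}{2q}\quad\text{if }t<1.$$

**Theorem 3.2.** *Let $p\ge2$, and let $\psi_0$ be admissible and satisfy **H1** and **H2**. For every integer $r\ge1$,*

$$\liminf_{n\to\infty}\frac{\Lambda_n(m_0+rq)}{\log n}\ge\frac{r\,g}{\log(1/a_{11})}\qquad a.s.$$

*The bound remains true if only stable models with positive transition probabilities are fitted.*

**Example 3.1.** Let $p\ge2$ and $m_0=2$. Fix $\rho$ with $1<\rho^2\le\min(B,\sqrt{d/c})$, and let

$$Y_k=\rho^2\,\mathbb 1_{\{X_k=1\}}Y_{k-2}+\sqrt d\,e_k,\qquad a_{12}=a_{21}=h\in(0,\tfrac12].$$

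**Theorem 3.3.** *Example 3.1 is admissible and satisfies **H1** and **H2** with $q=2$ and $t=1$. Its moment index is*

$$\kappa=-\frac{\log\big((1-h)^2+h^2\big)}{2\log\rho},$$

*which tends to $0$ as $h\to0$. Let $m_*=4$ if $p=2$, and $m_*=4p+4$ if $p>2$. There is a constant $C_0$, depending only on $p$ and $\rho$, such that*

$$\liminf_{n\to\infty}\frac{\Lambda_n(m_*)-\Lambda_n(2)}{\log n}\ge\frac1\kappa-C_0\qquad a.s.$$

Together with Theorem 3.1, this shows that the likelihood ratio of $m_*$ against two states has order $\kappa^{-1}\log n$ when $h$ is small.

## 4. Penalties for the number of states

Given a deterministic penalty $pen(n,m)\ge0$, let $\widehat m(n)$ be the smallest maximizer over $m\ge1$ of

$$\log\sup_{\psi\in\Psi_m}L_n(\psi)-pen(n,m).$$

We put $\widehat m(n)=\infty$ if there is no maximizer. The following lemma controls underestimation without any moment assumption.

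**Lemma 4.1.** *If $\psi_0$ is admissible and $m<m_0$, then $\limsup_n\Lambda_n(m)/n<0$ a.s.*

The next theorem identifies the penalties that work for all admissible parameters.

**Theorem 4.1.** *Let $p\ge2$.*

1. *If $pen(n,m)=O(\log n)$ for each $m$, there is an admissible two-state parameter for which $\widehat m(n)>2$ for all large $n$, almost surely.*
2. *Let*
$$pen(n,m)=pen_0(n,m)+m(m+1)\phi(n)\log n,$$
*where $\phi\ge0$, and $pen_0\ge0$ is nondecreasing in $m$ and is $O(\log n)$ for each $m$. Then $\widehat m(n)\to m_0$ a.s. for every admissible parameter if and only if*
$$\phi(n)\to\infty\qquad\text{and}\qquad\phi(n)\log n=o(n).$$
*If either condition fails, then consistency in probability also fails for some admissible two-state parameter.*

The proof shows that the negative statements remain true under the prior bound $m\le m_*$. For two lags, BIC is therefore inconsistent even when at most four states are allowed. This cannot happen to all logarithmic penalties when there is one lag.

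**Theorem 4.2.** *Let $p=1$ and $pen(n,m)=4m^3\log n$. Then $\widehat m(n)\to m_0$ a.s. for every admissible parameter.*

The counterexample to BIC uses very heavy tails. Smaller penalties, such as those of order $\log\log n$, fail much more widely.

**Theorem 4.3.** *Let $p\ge2$, and suppose $pen(n,m)=o(\log n)$ for each $m$.*

1. *For every admissible $\psi_0$ satisfying **H1** and **H2**, almost surely $\widehat m(n)>m_0$ for all large $n$.*
2. *Let $m_0\ge2$. Let $\mathcal U$ be the set of admissible parameters in the relative interior of $\Psi_{m_0}$ whose first regime has a nonreal root of modulus greater than one. Then $\mathcal U$ is open and nonempty, and on a dense $G_\delta$ subset of $\mathcal U$,*
$$\limsup_n\mathbb P_{\psi_0}(\widehat m(n)>m_0)=1.$$

Part 1 applies to Example 3.1 with $\rho$ close to one, where any prescribed number of moments is finite.

## 5. Proofs

**Proof of Lemma 2.1.**

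By bounded convergence and the formula for $\gamma$, an irreducible model is stable if and only if, under the stationary law,

$$\mathbb E\log\max(\|\Pi_l\|,e^{-l})<0\quad\text{for some }l.\tag{5.1}$$

For a stable model and large $l$, (5.1) also holds conditionally on each initial state. Hence, for some small $\delta\in(0,1]$, we have $\mathbb E\|\Pi_l\|^\delta<1$ from every initial state. By the Markov property, $\mathbb E\|M_{X_k}\cdots M_{X_{j+1}}\|^\delta$ decreases geometrically in $k-j$. Now

$$\xi_k=\Pi_k\xi_0+\sum_{j=1}^kM_{X_k}\cdots M_{X_{j+1}}(b_{X_j}+\sigma_{X_j}e_j)(1,0,\dots,0)^T.\tag{5.2}$$

Thus $\sup_k\mathbb E|\xi_k|^\delta<\infty$, and $\kappa>0$.

The two bounds on maxima follow from Markov's inequality, applied with moments of order close to $\kappa$ for $\xi_k$, and the Borel–Cantelli lemma. The weight of the true path is at least $a_*^n(2\pi d)^{-n/2}\exp(-\frac12\sum_ke_k^2)$, which gives the third bound.

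For part 2 we may take the chain to be stationary, since this replaces its law by an equivalent one. The sum in (5.2), extended over all $j\le k$, defines a stationary ergodic solution $\bar\xi_k$, and $\xi_k-\bar\xi_k\to0$ a.s. Given the regimes and $\bar\xi_{k-p}$, the vector $\bar\xi_k$ is nondegenerate Gaussian. Its law therefore charges every ball, and the ergodic theorem applies. □

**Proof of Theorem 3.1.**

Put $T=n^{1/\kappa+1/(2p)}$, and take $n$ large enough that Lemma 2.1(1) holds with $\varepsilon=1/(2p)$. The constants in this proof do not depend on $m$.

*Rounding.* Call a path *tame* for $\psi\in\Psi_m$ if all residuals along it are at most $n$ in absolute value. The other paths have total weight at most

$$(2\pi c)^{-n/2}e^{-n^2/(2d)}\le e^{-n}L_n(\psi_0).\tag{5.3}$$

Let $G\subset[-B,B]^p$ be a deterministic finite set, depending on $n$. Say that $G$ *covers* $\psi$ if, for each regime $(\tilde\alpha,\tilde b,\tilde\sigma^2)$ of $\psi$, there is $\alpha^\circ\in G$ such that

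$$|(\tilde\alpha-\alpha^\circ)^T\xi_{k-1}|\le2p\,n^{-2}$$

at every time $k\le n$ when the residual of that regime is at most $n$ in absolute value.

Given a covered $\psi$, replace each slope by its $\alpha^\circ$. Round each intercept to a grid of mesh $n^{-2}$, and round each variance upward to a grid of mesh $1/n$. Along a tame path, each squared residual changes by at most $C/n$, so each log-density decreases by at most $C/n$.

Next replace each transition probability $\tilde a_{ij}$ by

$$\frac{\lceil nm\tilde a_{ij}\rceil}{\sum_l\lceil nm\tilde a_{il}\rceil}\ge\frac{\tilde a_{ij}}{1+1/n}.$$

There are at most $\binom{m(n+2)}m\le(3n+6)^m$ possible rounded rows. The rounded parameter thus lies in a deterministic set $\Psi_{m,n}$ with

$$|\Psi_{m,n}|\le(3n+6)^{m^2}(Cn^3|G|)^m.$$

Each tame path loses at most a constant factor of its weight. By (5.3), every covered $\psi$ satisfies

$$L_n(\psi)\le C\max_{\psi'\in\Psi_{m,n}}L_n(\psi')+e^{-n}L_n(\psi_0).\tag{5.4}$$

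For fixed $\psi'$, the ratio $L_n(\psi')/L_n(\psi_0)$ has mean one. The maximum of these ratios over $\Psi_{m,n}$ therefore exceeds $n^2|\Psi_{m,n}|$ with probability at most $n^{-2}$. Sum over $m\le\sqrt n$ and apply Borel–Cantelli. Almost surely, for all large $n$, all $m\le\sqrt n$ and all covered $\psi\in\Psi_m$,

$$\log\frac{L_n(\psi)}{L_n(\psi_0)}\le m^2\log(3n+6)+m\log(Cn^3|G|)+2\log n+C.\tag{5.5}$$

*Choice of $G$ for $p\ge2$.* A grid of mesh $n^{-2}/T$ covers every $\psi$, and it has $|G|\le Cn^{2p+p/\kappa+1/2}$.

*Choice of $G$ for $p=1$.* Let $G$ consist of the true slopes $\alpha_i$ and of the points

$$\alpha_i\pm n^{-2}T^{-1}(1+n^{-3})^j,\qquad j\ge0,$$

that lie in $[-B,B]$. Then $|G|\le Cn^3\log n$.

Let $\Delta$ be the distance from $\tilde\alpha$ to the nearest true slope. Rounding toward that slope gives $|\tilde\alpha-\alpha^\circ|\le\max(n^{-2}/T,\,n^{-3}\Delta)$. If the residual at time $k$ is at most $n$ in absolute value, then

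$$\Delta|Y_{k-1}|\le|(\tilde\alpha-\alpha_{X_k})Y_{k-1}|\le n+2B+\sqrt d\log n\le2n.$$

So $G$ again covers every $\psi$.

In both cases (5.5) proves the theorem for $m\le\sqrt n$. For $m>\sqrt n$, the bound $L_n(\psi)\le(2\pi c)^{-n/2}$ gives $\Lambda_n(m)\le Cn\le m^2\log n$. □

The proof of Theorem 3.2 rests on the following description of one long stay in regime 1.

**Lemma 5.1.** *Assume **S1**, **H1** and **H2**. Let regime 1 operate at times $1,\dots,\ell$ from an arbitrary $\xi_0$, where $q$ divides $\ell$.*

1. *There are $q$ regimes of the form $\theta(w,t)$, depending on $\xi_\ell$, with the following property. If they are used cyclically and $\tilde f(k)$ is the resulting density at time $k$, then $F=\sum_{k\le\ell}\log(\tilde f(k)/f_1(k))$ satisfies*
$$\sup_{\xi_0}\mathbb P\big(F<(g-\varepsilon)\ell\big)\to0\quad\text{as }\ell\to\infty,\text{ for each }\varepsilon>0.$$
2. *The variable*
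$$D=\sum_{k\le\ell}\log\Big(1+a_*^{-2}\sum_{j\ne1}\frac{f_j(k)}{f_1(k)}\Big)$$
*satisfies $\sup_{\xi_0}\mathbb ED=o(\ell)$.*

**Proof of Lemma 5.1.**

*Part 1.* Solving (3.1) backward gives

$$\eta_{k-1}=N^{-(\ell-k+1)}\eta_\ell-u_k,\qquad u_k=\sum_{i=0}^{\ell-k}N^{-(i+1)}v\,e_{k+i}.$$

Choose $w_1\ne0$ orthogonal to $N^{-\ell}\eta_\ell$, and put $w_k=(N^{-T})^{k-1}w_1$. Then

$$w_k^T\eta_{k-1}=-w_k^Tu_k,\qquad1\le k\le\ell.\tag{5.6}$$

Since $w_{k+q}=\pm\rho^{-q}w_k$, the regimes $\theta(w_k,t)$ are periodic in $k$ with period $q$. We use $\theta(w_k,t)$ at time $k$.

Write $\beta_k=\beta(w_k)$, $R_k=R(w_k)$ and $\tau_k=1-(2t-t^2)R_k$. By (5.6), the residual of this regime is $\sigma_1(e_k-t\beta_k^Tu_k)$. Hence

$$F=\frac12\sum_{k\le\ell}\Big(-\log\tau_k+e_k^2-\frac{(e_k-t\beta_k^Tu_k)^2}{\tau_k}\Big).$$

The vector $u_k$ differs by $O(\rho^{-(\ell-k)})$ in $L^2$ from the stationary moving average obtained by summing over all $i\ge0$. By the ergodic theorem, the averages of $e_k^2$, $e_ku_k$ and $u_ku_k^T$ over each residue class modulo $q$ converge in probability to $1$, $\nu$ and $\Gamma$.

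These averages involve neither $\xi_0$ nor $w_1$. The coefficients $\beta_k$ and $1/\tau_k$ are constant on each class and bounded uniformly in $w_1$. Moreover $\beta_k^T\nu=\beta_k^T\Gamma\beta_k=R_k$, so

$$1-2t\beta_k^T\nu+t^2\beta_k^T\Gamma\beta_k=\tau_k.$$

Consequently, uniformly in $\xi_0$,

$$\frac F\ell=-\frac1{2q}\sum_{k=1}^q\log\tau_k+o_{\mathbb P}(1).$$

By (3.2), the following product telescopes:

$$\prod_{k=1}^q(1-R_k)=\frac{w_{q+1}^T\Gamma w_{q+1}}{w_1^T\Gamma w_1}=\rho^{-2q}.$$

For $t=1$, the main term of $F/\ell$ is therefore exactly $\log\rho$. For $t<1$, it is at least

$$\frac t{2q}\sum_{k=1}^qR_k\ge\frac{t(1-\rho^{-2q})}{2q}.$$

*Part 2.* Fix $j\ne1$ and write $\Phi_j(x)/\Phi_1(x)=\sum_ic_ix^i$. The residual $\zeta_k$ of regime $j$ at time $k$ is Gaussian with variance $V_k=\sigma_1^2\sum_{i<k}c_i^2$, whatever $\xi_0$ is. By **H1**, the function $\Phi_j/\Phi_1$ has a pole at $1/z$, inside the unit disc. Hence $V_k\to\infty$.

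The density of $\zeta_k$ is at most $(2\pi V_k)^{-1/2}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\Big(\frac{f_j(k)}{f_1(k)}\Big)^{1/4}\le C\big(\mathbb Ee^{e_k^2/4}\big)^{1/2}\big(\mathbb Ee^{-\zeta_k^2/(4d)}\big)^{1/2}\le CV_k^{-1/4}.$$

Since $\log(1+x)\le4x^{1/4}$, the mean of the $k$-th term of $D$ tends to zero uniformly in $\xi_0$. □

**Proof of Theorem 3.2.**

*Finding long stays.* Fix $\varepsilon\in(0,1)$, and put

$$s=a_{11},\qquad\ell=q\Big\lfloor\frac{(1-\varepsilon)\log n}{q\log(1/s)}\Big\rfloor.\tag{5.7}$$

Cut $\{2,\dots,n\}$ into consecutive blocks of $\ell+1$ times. Call the first $\ell$ times of a block its *window*. Divide the blocks into $r$ consecutive groups of equal size, discarding any remainder.

Call a window *good* if $X\equiv1$ on it and the variables of Lemma 5.1, computed on this window, satisfy $F\ge(g-\varepsilon)\ell$ and $D\le\varepsilon\ell$. The noise is independent of the chain, and Lemma 5.1 is uniform in the starting vector. So for large $n$, conditionally on everything before it, a window is good with probability at least

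$$\tfrac12a_*s^{\ell-1}\ge\tfrac12a_*n^{\varepsilon-1}.$$

The probability that some group has no good window is then at most $r\exp(-n^\varepsilon/(C\log n))$, which is summable. Almost surely, for all large $n$, there are good windows $I_1,\dots,I_r$. They are pairwise nonadjacent and contain neither $1$ nor $n$. Denote their variables by $F_j$ and $D_j$.

*Localizing the true likelihood.* Let $\mathcal X$ be the set of paths in $\{1,\dots,m_0\}^n$ that equal $1$ on all the $I_j$, and let $L^{\mathcal X}$ be their total weight under $\psi_0$. Changing a coordinate $x_k=i\ne1$ to $1$ multiplies the weight of a path by at least $a_*^2f_1(k)/f_i(k)$. Apply this successively to the coordinates in the windows, and sum over their original values. This gives

$$L_n(\psi_0)\le e^{D_1+\dots+D_r}L^{\mathcal X}.\tag{5.8}$$

*The competing model.* Let $m=m_0+rq$. Define $\tilde\psi\in\Psi_m$ by keeping the true regimes and adding, for each $I_j$, the cycle of $q$ regimes from Lemma 5.1. Its transitions are as follows.

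- From a true state $i$, move to a true state $i'$ with probability $(1-r/n)a_{ii'}$, and to the first state of each cycle with probability $1/n$.
- From a state of a cycle, move to the next state of that cycle with probability $1-1/\ell$, and to each true state with probability $1/(m_0\ell)$.

Map each $x\in\mathcal X$ to the path that follows the $j$-th cycle on $I_j$ and agrees with $x$ elsewhere. This map is injective. The weight of the image under $\tilde\psi$, divided by the weight of $x$ under $\psi_0$, is at least

$$\frac{m_0}m\Big(1-\frac rn\Big)^n\prod_{j=1}^r\Big[\frac1n\cdot\frac{(1-1/\ell)^{\ell-1}}{s^{\ell-1}}\cdot\frac1{m_0\ell}\cdot e^{F_j}\Big].$$

Combining this with (5.8), we obtain

$$\log\frac{L_n(\tilde\psi)}{L_n(\psi_0)}\ge r\big[(g-2\varepsilon)\ell+\ell\log(1/s)-\log n-\log\ell\big]-C.$$

By (5.7),

$$\liminf_n\frac{\Lambda_n(m)}{\log n}\ge r\Big[\frac{(g-2\varepsilon)(1-\varepsilon)}{\log(1/s)}-\varepsilon\Big]\qquad a.s.$$

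Letting $\varepsilon\to0$ along a sequence proves the bound.

*Stability of the competing model.* The chain of $\tilde\psi$ is irreducible, and its invariant law gives the cycles mass at most $r\ell/n$. For each fixed $l$, the stationary law of $l$ consecutive states therefore converges to that of the true chain. All companion matrices are bounded, so (5.1) holds for $\tilde\psi$ when $n$ is large.

For fixed $n$, the likelihood is continuous in the transition matrix, and so is the left side of (5.1) at irreducible matrices. A small perturbation thus makes all transition probabilities positive, preserves stability, and changes the log-likelihood by at most one. □

**Proof of Theorem 3.3.**

Conditions **S1** and **S2** are clear. Since $M_2^p=0$, we have $\gamma=-\infty$. Regime 1 has the roots $\pm\rho$ and regime 2 has none, so **H1** holds with $q=2$.

Here $\nu=(0,\rho^{-2})^T$ and $\Gamma=(\rho^4-1)^{-1}\mathbb I$. For a unit vector $w=(w',w'')^T$, the regime $\theta(w,1)$ has intercept zero. Its first two slopes and its variance are

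$$(0,\rho^2)-(\rho^2-\rho^{-2})\,w''\,(w',w'')\qquad\text{and}\qquad d\big(1-(1-\rho^{-4})w''^2\big),$$

and its other slopes vanish. The slopes lie in $[-\rho^2,\rho^2]$ and the variance lies in $[d\rho^{-4},d]$. So **H2** holds with $t=1$.

*The moment index.* Let $J_k$ be the length of the initial run of ones in $X_k,X_{k-2},\dots$, and put $\pi_h=(1-h)^2+h^2$. Then $\mathbb P(J_k\ge j)=\pi_h^{j-1}/2$ for $1\le j\le\lceil k/2\rceil$.

Given the chain, $Y_k$ is Gaussian, with standard deviation comparable to $\rho^{2J_k}$ and mean $O(\rho^{2J_k})$. Hence $\sup_k\mathbb E|Y_k|^\delta<\infty$ exactly when $\pi_h\rho^{2\delta}<1$. This gives the formula for $\kappa$.

Put $x=-\log(1-h)$ and $H=(\log\rho)/x$. Write $-\log\pi_h=2x-y$, where $y=\log(1+h^2/(1-h)^2)$. Then $0\le y\le4h^2$, $x\ge h$ and $2x-y\ge1-\pi_h\ge h$. Therefore

$$0\le\frac1\kappa-H=\frac{y\log\rho}{x(2x-y)}\le4\log\rho.\tag{5.9}$$

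Theorem 3.2 gives $\liminf_n\Lambda_n(2+2r)/\log n\ge rH$.

*The case $p>2$.* Theorem 3.1 gives $\limsup_n\Lambda_n(2)/\log n\le4p+22+2p/\kappa$. Take $r=2p+1$ and use (5.9).

*The case $p=2$.* Take $r=1$. It remains to bound $\limsup_n\Lambda_n(2)/\log n$ independently of $h$. Put $K=4\log\rho+5/4$. If $H\le K+2$, Theorem 3.1 and (5.9) give such a bound. So suppose $H>K+2$.

Let $T=n^{1/\kappa+1/4}$ and $U=n^{H-1}$, so that $1\le T/U\le n^K$. Use the blocks (5.7) with $\varepsilon=1/H$, divided into three groups. Then $\rho^\ell\ge\rho^{-2}U$.

Fix $i\in\{1,2\}$. Given the past before a block, the probability that $X\equiv1$ on its window and $X_k=i$ at its last time $k$ is at least $a_*^2n^{\varepsilon-1}$. Conditionally on the past and on this event, $\xi_{k-1}$ is Gaussian with covariance

$$d\sum_{j<\ell/2}\rho^{4j}\,\mathbb I\ \succeq\ d\rho^{-8}U^2\,\mathbb I.$$

For a fixed small $\delta>0$, it therefore lies at distance at least $\delta U$ from any two prescribed lines through the origin with probability at least $1/2$.

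Apply the Borel–Cantelli argument of the preceding proof to the three groups in turn. Prescribe the lines spanned by the regressors already selected, or an arbitrary line in the first group. Almost surely, for all large $n$ and each $i$, there are three times $k\le n$ with $X_k=i$ whose regressors $\xi_{k-1}$ have pairwise determinants at least $\delta^2U^2$ in absolute value.

Now let $\psi\in\Psi_2$ satisfy $L_n(\psi)\ge L_n(\psi_0)$. By (5.3), it has a tame path. This path uses the same state at two of the three times. If that state has slope $\tilde\alpha$, then $|(\tilde\alpha-\alpha_i)^T\xi_{k-1}|\le2n$ at both times. Cramer's rule gives

$$|\tilde\alpha-\alpha_i|\le CnT/U^2\le Cn^{K+2-H}\to0.$$

Since $\alpha_1\ne\alpha_2$, the states obtained for $i=1$ and $i=2$ are different. Both slopes of $\psi$ thus lie in balls of radius $CnT/U^2$ around the true slopes.

A grid $G$ of mesh $n^{-2}/T$ on these two balls covers $\psi$, and

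$$|G|\le C(n^3T^2/U^2)^2\le Cn^{6+4K}.$$

By (5.5), $\limsup_n\Lambda_n(2)/\log n\le24+8K$, which does not depend on $h$. □

**Proof of Lemma 4.1.**

We use a standard Hellinger affinity argument, in the manner of [1]. By **S2**, there is a closed ball $\mathcal K$, of positive radius, on which the $m_0$ pairs $(b_i+\alpha_i^T\xi,\sigma_i^2)$ are distinct. Let $\mathcal F_0$ be the family of mixtures of the corresponding Gaussian densities, with $\xi\in\mathcal K$ and all weights at least $a_*$. Let $\mathcal F_1$ be the family of mixtures of at most $m$ Gaussian densities, with variances in $[c,d]$ and total weight at most one.

Both families are sequentially compact for pointwise convergence. The members of $\mathcal F_0$ have a common Gaussian envelope, and those of $\mathcal F_1$ are uniformly bounded. Hence the supremum of $\int\sqrt{f\tilde f}$ over $f\in\mathcal F_0$ and $\tilde f\in\mathcal F_1$ is attained. It cannot equal one, since finite Gaussian mixtures are identifiable [14] and $m<m_0$. Write it as $e^{-\omega}$, with $\omega>0$.

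When $\xi_{k-1}\in\mathcal K$, the conditional density of $Y_k$ given past observations belongs to $\mathcal F_0$ under $\psi_0$. It belongs to $\mathcal F_1$ under every $\psi\in\Psi_m$. Put $Z_n=\#\{k\le n:\xi_{k-1}\in\mathcal K\}$. Successive conditioning gives

$$\mathbb E\Big[e^{\omega Z_n}\sqrt{L_n(\psi)/L_n(\psi_0)}\Big]\le1.$$

The set $\Psi_{m,n}$ in (5.4) has polynomial size. By Markov's inequality and Borel–Cantelli, almost surely for large $n$,

$$e^{\Lambda_n(m)}\le n^Ce^{-2\omega Z_n}+e^{-n}.$$

Lemma 2.1(2) gives $\liminf_nZ_n/n>0$, which completes the proof. □

**Proof of Theorem 4.1.**

*Part 1.* Choose $K$ with $pen(n,m_*)\le K\log n$ for large $n$. In Example 3.1, take $h$ so small that $1/\kappa-C_0>K$. By Theorem 3.3, the criterion eventually prefers $m_*$ to $2$. By Lemma 4.1, it eventually prefers $2$ to $1$.

*Part 2, sufficiency.* Since $pen(n,m_0)=o(n)$, Lemma 4.1 excludes every $m<m_0$. For $m>m_0$,

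$$m(m+1)-m_0(m_0+1)=(m-m_0)(m+m_0+1)\ge\frac{m^2}{m_0+1}.$$

Theorem 3.1 gives $\Lambda_n(m)-\Lambda_n(m_0)\le Cm^2\log n$, simultaneously in $m$. Since $\phi(n)\to\infty$, all $m>m_0$ are eventually excluded.

*Part 2, necessity.* If $\phi$ is bounded along a subsequence, the argument of part 1 applies along that subsequence.

Suppose instead that $\phi(n)\log n\ge\delta n$ along a subsequence, for some $\delta>0$. Take two regimes with zero slopes, intercepts $\pm b$ and variance $d$, and let all transition probabilities equal $1/2$. Comparison with the i.i.d. $\mathcal N(0,d)$ model gives

$$\Lambda_n(1)\ge-\frac bd\sum_{k\le n}|Y_k|\ge-\delta n$$

almost surely for large $n$, provided $b>0$ is small. Also $\Lambda_n(2)=O(\log n)$, whereas $pen(n,2)-pen(n,1)\ge4\delta n$ along the subsequence. The criterion then prefers $1$ to $2$.

In both cases $\mathbb P(\widehat m(n)=2)\to0$ along the subsequence. □

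**Proof of Theorem 4.2.**

Lemma 4.1 excludes $m<m_0$. For $m>m_0$ we have $m\ge2$, and Theorem 3.1 gives, for large $n$,

$$\Lambda_n(m)-\Lambda_n(m_0)\le(2m^2+9m)\log n<4\big(m^3-(m-1)^3\big)\log n\le pen(n,m)-pen(n,m_0).\qquad\square$$

**Proof of Theorem 4.3.**

*Part 1.* By Theorem 3.1, $\Lambda_n(m_0)\le C\log n$ eventually. By Theorem 3.2, a large fixed $r$ gives $\Lambda_n(m_0+rq)\ge(C+1)\log n$ eventually. The criterion then prefers $m_0+rq$ to $m_0$, and Lemma 4.1 excludes the smaller values.

*Part 2.* The set $\mathcal U$ is open, by (5.1) and the continuity of roots. To see that it is nonempty, take $\alpha_1=(0,-\rho^2,0,\dots,0)^T$ with $1<\rho^2<B$, all other slopes zero, and distinct intercepts.

Given a point of $\mathcal U$, move a conjugate pair of explosive roots of regime 1 slightly, so that their arguments become rational multiples of $\pi$ and they are roots of no other regime. The new parameter satisfies **H1**. It also satisfies **H2**, because it is interior. By part 1, $\mathbb P_{\psi_0}(\widehat m(n)>m_0)\to1$ on a dense subset of $\mathcal U$.

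For fixed $n$, this probability is continuous in $\psi_0$, by Scheffé's lemma. Therefore each set

$$\bigcup_{n\ge j}\big\{\psi_0\in\mathcal U:\mathbb P_{\psi_0}(\widehat m(n)>m_0)>1-1/j\big\},\qquad j\ge1,$$

is open and dense in $\mathcal U$. By Baire's theorem their intersection is a dense $G_\delta$, and on it the upper limit equals one. □
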